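\documentclass[leqno,oneside]{amsart}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{geometry}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\PG}{\mathrm{PG}}
\DeclareMathOperator{\df}{def}

\begin{document}

\title{On minimal subcodes of codes with large minimum distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A minimal code of dimension $k$ over $\F_q$ has minimum distance at least $(q-1)(k-1)+1$, and asymptotic lower bounds for its length have been derived from this fact. We study the converse: how close to minimal must a linear code of large minimum distance be?

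Let $\delta_\infty=(1-q^{-1})(1-q^{-2})$. In this note, we prove that every linear code of relative distance greater than $\delta_\infty/(1-q^{-2t-2})$ has a minimal subcode of codimension at most $t$, and that this threshold is optimal for all $q$ and $t$. For $t\geq 2$, the non-minimal codewords of an extremal code form a projective geometry of order $q^2$. In the worst case, the codimension needed for length $n$ has order $\log n$ at relative distance $\delta_\infty$, and order at least $\sqrt n$ below it. As an application, we show that at positive rates $R\leq 1-H_q(\delta_\infty)$ the asymptotic parameters $(\delta,R)$ of minimal codes are exactly those of linear codes with $\delta\geq(q-1)R$.
\end{abstract}

\maketitle

\section{Introduction}

A linear code is minimal if no support of a nonzero codeword strictly contains another. These codes occur in secret sharing \cite{Massey}, they generalise binary intersecting codes \cite{CL}, and they are the coding counterpart of strong blocking sets in projective spaces \cite{ABNgeo,Tang}. Much of the work on them concerns $m(k,q)$, the least length of a minimal code of dimension $k$ over $\F_q$.

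Minimality forces the minimum distance to be large. By \cite{3CB,Tang}, the rate $R$ and the relative distance $\delta$ of long minimal codes satisfy $\delta\geq(q-1)R$ in the limit. Scotti \cite{Scotti} and, independently, Bishnoi, D'haeseleer, Gijswijt and Potukuchi \cite{Bishnoi} obtained asymptotic lower bounds for $m(k,q)$ by intersecting the line $\delta=(q-1)R$ with the MRRW curve. In \cite[Section 3]{Scotti}, the region under the line and the curve is drawn, and it is pointed out that the curve could be replaced by any bound valid for minimal codes alone. Such a bound can improve on those for linear codes only if some good codes are far from being minimal. This suggests reversing the implication.

\begin{question}\label{q:main}
Which relative distance guarantees that a linear code has a minimal subcode of codimension at most $t$?
\end{question}

The closest earlier result is due to Ashikhmin and Barg \cite{AB}: a code of minimum distance $d$ is minimal if all its weights are less than $\frac{q}{q-1}d$. This settles the case $t=0$, where the threshold is the Plotkin value $1-1/q$. Below that value, and hence for every asymptotically good family, their criterion needs information on the maximum weight. The number of minimal codewords has also been studied in terms of length and dimension \cite{CKKW,CK}. To our knowledge, Question \ref{q:main} has not been considered for any $t\geq1$.

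\medskip

In this note, we answer it for all $q$ and $t$. Put
$$\delta_\infty=\Big(1-\frac1q\Big)\Big(1-\frac1{q^2}\Big),\qquad \delta_t=\frac{\delta_\infty}{1-q^{-2t-2}}\quad(t\geq0).$$
For $q=2$, the numbers $\delta_t$ are $\frac12,\frac25,\frac8{21},\frac{32}{85},\dots$ and they decrease to $\delta_\infty=\frac38$.

\medskip

\noindent\textbf{Theorem A.} Let $q$ be a prime power and $t\geq0$ an integer.
\begin{enumerate}
\item[(i)] Every linear code over $\F_q$ of relative distance greater than $\delta_t$ becomes minimal after shortening on a suitable set of at most $t$ coordinates.
\item[(ii)] There is a linear code over $\F_q$ of relative distance $\delta_t$ with no minimal subcode of codimension at most $t$.
\item[(iii)] If $t\geq2$, then in every code as in (ii) the non-minimal codewords, up to scalars, are the points of a projective geometry of dimension $t$ and order $q^2$. Its hyperplanes are the sets of such codewords vanishing at a given coordinate.
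\end{enumerate}

\medskip

The limit $\delta_\infty$ is therefore a critical distance. Let $\tau_q(n,\delta)$ be the least $t$ such that every linear code over $\F_q$ of length at most $n$ and relative distance at least $\delta$ has a minimal subcode of codimension at most $t$.

\medskip

\noindent\textbf{Theorem B.} For fixed $q$ and $0<\delta\leq 1$, as $n\to\infty$,
$$\tau_q(n,\delta)=\begin{cases}O(1)&\text{if }\delta>\delta_\infty,\\ \Theta(\log n)&\text{if }\delta=\delta_\infty,\\ \Omega(\sqrt n)&\text{if }\frac{q-1}{q+1}\leq\delta<\delta_\infty,\\ \Theta(n)&\text{if }\delta<\frac{q-1}{q+1}.\end{cases}$$

\medskip

In the third range we do not determine the exact order of growth.

We then return to the region drawn in \cite{Scotti}. Let $U_q$ be the set of limits of $(d/n,k/n)$ along sequences of linear $[n,k,d]_q$-codes with $n\to\infty$, and define $U_q^{\min}$ in the same way for minimal codes. Let $H_q$ be the $q$-ary entropy function.

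\medskip

\noindent\textbf{Theorem C.} Let $R>0$, and assume that $\delta>\delta_\infty$ or that $R\leq1-H_q(\delta_\infty)$. Then
$$(\delta,R)\in U_q^{\min}\iff(\delta,R)\in U_q\ \text{ and }\ \delta\geq(q-1)R.$$

\medskip

The set $U_q$ is not known, even at low rates. Theorem C shows that, in the stated range, minimality adds exactly one constraint to whatever holds for linear codes. In particular, for $\delta>\delta_\infty$, every asymptotic upper bound on the rate of minimal codes holds for all linear codes. The theorem does not improve the bounds on $m(k,q)$, which involve higher rates.

Our upper bounds combine the averaging argument of \cite{AB} with the second moment method behind the Johnson bound \cite{Johnson}. The extremal codes are built from Hermitian forms, whose zeros were counted in \cite{BC}. Theorem C also uses a variant of the random construction of minimal codes in \cite{CL,CMP}, which for $q=2$ goes back to Koml\'os.

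\bigskip

\noindent\textbf{Outline:} Section 2 fixes the notation and states the results that we quote. In Section 3, we bound the number of non-minimal codewords and deduce Theorem A(i). In Section 4, we construct the extremal codes, describe their structure, and prove Theorem B. Section 5 contains the proof of Theorem C.

\section{Preliminaries}

\subsection{Linear codes}
All codes are linear. For $c\in\F_q^n$, we write $\sigma(c)$ for its support, $\omega(c)=|\sigma(c)|/n$ for its \emph{relative weight}, and $z(c)=1-\omega(c)$. The proportion of coordinates at which both $c$ and $c'$ vanish is denoted $z(c,c')$. The \emph{relative distance} $\delta(\cC)$ of a nonzero code $\cC$ is the least relative weight of its nonzero codewords.

\emph{Shortening} $\cC$ on a set $T$ of coordinates means passing to the subcode of words that vanish on $T$. This subcode has codimension at most $|T|$.

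The entropy function is $H_q(x)=x\log_q(q-1)-x\log_qx-(1-x)\log_q(1-x)$. It satisfies
\begin{equation}\label{eq:entropy}
H_q(x)\leq x+\frac{H_2(x)}{\log_2q}.
\end{equation}
For $0\leq x\leq1-1/q$, at most $q^{nH_q(x)}$ vectors of $\F_q^n$ have relative weight at most $x$. If moreover $R<1-H_q(x)$, then by the Gilbert--Varshamov bound there are codes of every large enough length with rate at least $R$ and relative distance at least $x$.

\subsection{Minimal codes and the defect}

\begin{definition}
A nonzero codeword $c\in\cC$ is \emph{minimal} if every $c'\in\cC$ with $\sigma(c')\subseteq\sigma(c)$ is a multiple of $c$, and \emph{non-minimal} otherwise. We denote by $\cP(\cC)$ the set of non-minimal codewords, taken up to nonzero scalars. The code is \emph{minimal} if $\cP(\cC)$ is empty.
\end{definition}

With this definition the zero code is minimal. Codewords of minimum weight are minimal, and a minimal codeword stays minimal in every subcode containing it. A code is minimal if and only if all its subcodes of dimension $2$ are minimal. A code of dimension $2$ is minimal if and only if every point of $\PG(1,q)$ occurs among the columns of a generator matrix.

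\begin{definition}
The \emph{defect} $\df(\cC)$ is the least codimension of a minimal subcode of $\cC$.
\end{definition}

\begin{theorem}[{\cite[Theorem 2.8]{3CB}}]\label{thm:distance}
A minimal $[n,k,d]_q$-code has $d\geq(q-1)(k-1)+1$.
\end{theorem}

Throughout, $\theta_j=(q^{2j}-1)/(q^2-1)$ is the number of points of $\PG(j-1,q^2)$. We have
\begin{equation}\label{eq:theta}
\theta_0=0,\qquad\theta_{j+1}=q^2\theta_j+1,\qquad\delta_t=\Big(1-\frac1q\Big)\Big(1-\frac{\theta_t}{\theta_{t+1}}\Big).
\end{equation}

\subsection{Three classical results}

\begin{theorem}[Chevalley \cite{Chevalley}]\label{thm:chevalley}
Homogeneous polynomials of positive degree over $\F_q$ have a common nontrivial zero whenever the number of variables exceeds the sum of their degrees.
\end{theorem}

\begin{theorem}[Rankin \cite{Rankin}]\label{thm:rankin}
A family of nonzero vectors of $\mathbb{R}^n$ with pairwise nonpositive inner products has at most $2n$ members.
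\end{theorem}

In a design, the \emph{line} through two distinct points is the intersection of all blocks containing both.

\begin{theorem}[Dembowski--Wagner \cite{DW}]\label{thm:DW}
Consider a symmetric $2$-$(v,\kappa,\lambda)$ design with $\lambda>1$ and $v>\kappa+1$. If every line has $(v-\lambda)/(\kappa-\lambda)$ points, then it is the design of points and hyperplanes of a projective space over a finite field.
\end{theorem}

\section{The upper bound for the defect}

In this section, $\cC$ is a nonzero code of length $n$ over $\F_q$, and $\eta$ is a real number such that
\begin{equation}\label{eq:eta}
\delta(\cC)\geq\Big(1-\frac1q\Big)(1-\eta).
\end{equation}
The critical distance $\delta_\infty$ corresponds to $\eta=q^{-2}$. The first part of the next lemma is the argument of Ashikhmin and Barg \cite{AB}; see also \cite{HDZ}.

\begin{lemma}\label{lem:zeros}
\begin{enumerate}
\item[(i)] Every non-minimal codeword $c$ satisfies $z(c)\leq\eta$.
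\item[(ii)] Any two linearly independent codewords $c,c'$ satisfy
$$1-qz(c)-qz(c')+q^2z(c,c')\leq(q-1)^2\eta.$$
\end{enumerate}
\end{lemma}

\begin{proof}
Let $c,c'$ be linearly independent. At each coordinate of $\sigma(c)\cup\sigma(c')$, exactly one of the $q+1$ words $c$ and $c'-\lambda c$ ($\lambda\in\F_q$) vanishes. Hence
\begin{equation}\label{eq:pencil}
\omega(c)+\sum_{\lambda\in\F_q}\omega(c'-\lambda c)=q\big(1-z(c,c')\big).
\end{equation}
If $\sigma(c')\subseteq\sigma(c)$, the right-hand side is $q\omega(c)$. Then $(q-1)\omega(c)\geq q\delta(\cC)\geq(q-1)(1-\eta)$, which proves (i). In general, applying \eqref{eq:eta} to the terms of \eqref{eq:pencil} with $\lambda\neq0$ gives
$$2-z(c)-z(c')+\frac{(q-1)^2}{q}(1-\eta)\leq q-qz(c,c').$$
Multiplying by $q$ and rearranging, we obtain (ii).
\end{proof}

In particular, $\cC$ is minimal if $\eta<0$. For small nonnegative $\eta$, we can count the non-minimal codewords.

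\begin{proposition}\label{prop:count}
If $0\leq\eta<q^{-2}$, then
$$|\cP(\cC)|\leq\frac{1}{1-q^2\eta}.$$
If $\eta=q^{-2}$, then $|\cP(\cC)|\leq2n$.
\end{proposition}

\begin{proof}
Let $M=|\cP(\cC)|$, which we may assume positive. For $c\in\cP(\cC)$, let $g_c\in\{0,1\}^n$ be the indicator function of the zeros of $c$, and put $y_c=1-qg_c$. Write $\E$ for the average over the $n$ coordinates. By Lemma \ref{lem:zeros}, for distinct $c,c'\in\cP(\cC)$ we have
$$\E y_c\geq1-q\eta>0,\qquad\E(y_cy_{c'})\leq(q-1)^2\eta,$$
and also
$$\E y_c^2=1+q(q-2)z(c)\leq(q-1)^2\eta+(1-\eta).$$
The Cauchy--Schwarz inequality now gives
$$M^2(1-q\eta)^2\leq\E\Big[\Big(\sum_{c}y_c\Big)^2\Big]\leq M^2(q-1)^2\eta+M(1-\eta).$$
Since $(1-q\eta)^2-(q-1)^2\eta=(1-\eta)(1-q^2\eta)$, we get $M(1-q^2\eta)\leq1$.

Suppose that $\eta=q^{-2}$. Lemma \ref{lem:zeros}(ii) reads $z(c,c')\leq q^{-1}(z(c)+z(c'))-2q^{-3}+q^{-4}$. Together with part (i) of that lemma, this yields
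$$\E\big[(g_c-q^{-2})(g_{c'}-q^{-2})\big]\leq(q^{-1}-q^{-2})\big(z(c)+z(c')-2q^{-2}\big)\leq0.$$
The vectors $g_c-q^{-2}$ are nonzero, so $M\leq2n$ by Theorem \ref{thm:rankin}.
\end{proof}

Non-minimal codewords have few zeros, so shortening removes them quickly. For a coordinate $i$, let
$$B_i=\{c\in\cP(\cC)\mid c_i=0\}.$$
If $\bigcap_{i\in T}B_i$ is empty, then shortening on $T$ produces a minimal code. Here the intersection over $T=\emptyset$ is $\cP(\cC)$. By Lemma \ref{lem:zeros}(i), every $Y\subseteq\cP(\cC)$ satisfies
\begin{equation}\label{eq:average}
\frac1n\sum_{i=1}^n|Y\cap B_i|=\sum_{c\in Y}z(c)\leq\eta|Y|.
\end{equation}

\begin{lemma}\label{lem:shorten}
Let $0\leq\eta<q^{-2}$ and $j\geq0$. If $Y\subseteq\cP(\cC)$ and $|Y|<\theta_{j+1}$, there is a set $T$ of at most $j$ coordinates such that $Y\cap\bigcap_{i\in T}B_i$ is empty.
\end{lemma}

\begin{proof}
If $j=0$, then $Y$ is empty. If $j\geq1$, then $|Y|\leq q^2\theta_j$ by \eqref{eq:theta}. By \eqref{eq:average}, some coordinate $i$ has $|Y\cap B_i|\leq\eta q^2\theta_j<\theta_j$. We conclude by induction, applied to $Y\cap B_i$.
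\end{proof}

\begin{proof}[Proof of Theorem A(i)]
Choose $\eta$ so that \eqref{eq:eta} is an equality. Since $\delta(\cC)>\delta_t$, we have $\eta<\theta_t/\theta_{t+1}<q^{-2}$. If $\eta<0$, the code is minimal. Otherwise, Proposition \ref{prop:count} gives
$$|\cP(\cC)|<\frac{1}{1-q^2\theta_t/\theta_{t+1}}=\theta_{t+1},$$
and we apply Lemma \ref{lem:shorten} with $Y=\cP(\cC)$ and $j=t$.
\end{proof}

\begin{remark}
In the geometric language of \cite{ABNgeo,Tang}, shortening is a projection. Let $k\geq t+2$, and let $S$ be a set of $n$ points of $\PG(k-1,q)$ with fewer than $(1-\delta_t)n$ points on each hyperplane. Then $S$ projects onto a strong blocking set from the span of at most $t$ of its points.
\end{remark}

\section{Codes of large defect}

\subsection{A construction from Hermitian forms}

We use the following form of concatenation, whose inner code is a first order Reed--Muller code. Let $\cA\subseteq\F_q^N$ and $\cB\subseteq(\F_q^s)^N$ be nonzero $\F_q$-subspaces. Supports and weights in $\cB$ refer to its $N$ symbols from $\F_q^s$. For $a\in\cA$ and $b\in\cB$, let $[a,b]$ be the word of length $Nq^s$ with entries
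$$[a,b]_{(i,x)}=a_i+x\cdot b_i\qquad(1\leq i\leq N,\ x\in\F_q^s).$$
These words form a code, which we denote $[\cA,\cB]$.

\begin{lemma}\label{lem:concat}
The linear map $(a,b)\mapsto[a,b]$ is injective, and
$$\delta([\cA,\cB])=\min\big\{\delta(\cA),\,(1-1/q)\delta(\cB)\big\}.$$
If $b\neq0$ and $\sigma(b)\subseteq\sigma(a)$, then no subcode containing both $[a,0]$ and $[0,b]$ is minimal.
\end{lemma}

\begin{proof}
Clearly $\omega([a,0])=\omega(a)$. A nonconstant affine function on $\F_q^s$ has relative weight $1-1/q$. Thus $\omega([a,b])\geq(1-1/q)\omega(b)$, with equality when $a=0$. The first two claims follow. Under the last hypothesis, $[0,b]$ and $[a,0]$ are linearly independent and $\sigma([0,b])\subseteq\sigma([a,0])$.
\end{proof}

Let $m\geq1$ and $N=\theta_m$. Choose representatives $u_1,\dots,u_N\in\F_{q^2}^m$ of the points of $\PG(m-1,q^2)$. A bar denotes the map $x\mapsto x^q$, applied to each entry. Identify $\F_{q^2}^m$ with $\F_q^{2m}$, and set
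$$\cA_m=\big\{(u_i^TA\bar u_i)_i\ \big|\ A\in\F_{q^2}^{m\times m},\ \bar A^T=A\big\},\qquad\cB_m=\big\{(Bu_i)_i\ \big|\ B\in\F_{q^2}^{m\times m}\big\}.$$
The entries of the words of $\cA_m$ lie in $\F_q$. We define $\cH_m=[\cA_m,\cB_m]$.

\begin{theorem}\label{thm:hermitian}
The code $\cH_m$ has length $\theta_mq^{2m}$, dimension $3m^2$, relative distance $\delta_{m-1}$ and defect $m$.
\end{theorem}

\begin{proof}
A Hermitian form of rank $r\geq1$ is equivalent to $x_1^{q+1}+\dots+x_r^{q+1}$ (see \cite{BC}). For a nontrivial additive character $\psi$ of $\F_q$, we have $\sum_{x\in\F_{q^2}}\psi(x^{q+1})=1-(q+1)=-q$. By orthogonality of characters, the form is therefore nonzero at exactly
$$\Big(1-\frac1q\Big)\big(1-(-q)^{-r}\big)q^{2m}\geq\delta_\infty q^{2m}$$
vectors of $\F_{q^2}^m$. Dividing by $q^{2m}-1$, we see that a nonzero matrix $A$ gives a word of relative weight at least $\delta_{m-1}$. Hence $\dim\cA_m=m^2$ and $\delta(\cA_m)\geq\delta_{m-1}$.

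A nonzero matrix $B$ annihilates at most $\theta_{m-1}$ of the $u_i$, with equality when $B$ has rank one. So $\cB_m$ has dimension $2m^2$ over $\F_q$, and $(1-1/q)\delta(\cB_m)=\delta_{m-1}$ by \eqref{eq:theta}. Lemma \ref{lem:concat} gives the dimension and the relative distance of $\cH_m$.

Now let $\cD\subseteq\cH_m$ have codimension at most $m-1$. It is cut out in $\cH_m$ by linear forms $\varphi_1,\dots,\varphi_{m-1}$ on the ambient space. For $\alpha,\beta\in\F_{q^2}^m$, put
$$a_\alpha=\big((\alpha^Tu_i)^{q+1}\big)_i\in\cA_m,\qquad b_{\alpha,\beta}=\big((\alpha^Tu_i)\beta\big)_i\in\cB_m.$$
These words come from $A=\alpha\bar\alpha^T$ and $B=\beta\alpha^T$.

Every entry of $a_\alpha$ is a quadratic form over $\F_q$ in the $2m$ coordinates of $\alpha$, and so is each $\varphi_j([a_\alpha,0])$. Since $2(m-1)<2m$, Theorem \ref{thm:chevalley} provides $\alpha\neq0$ with $[a_\alpha,0]\in\cD$. Fix this $\alpha$. The conditions $\varphi_j([0,b_{\alpha,\beta}])=0$ are $m-1$ linear equations in the $2m$ coordinates of $\beta$, so they have a solution $\beta\neq0$. As $\sigma(b_{\alpha,\beta})=\sigma(a_\alpha)$, Lemma \ref{lem:concat} shows that $\cD$ is not minimal.

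Thus $\df(\cH_m)\geq m$. Equality follows from Theorem A(i), because $\delta_{m-1}>\delta_m$.
\end{proof}

Taking $m=t+1$ proves Theorem A(ii).

\begin{remark}
The words $[a_\alpha,0]$ give $\theta_m$ distinct elements of $\cP(\cH_m)$. Hence $\cH_m$ also attains the first bound of Proposition \ref{prop:count}, with $\eta=\theta_{m-1}/\theta_m$.
\end{remark}

\subsection{The structure of extremal codes}

We now show that a geometry of order $q^2$ is present in every extremal code. The following is the precise form of Theorem A(iii).

\begin{theorem}\label{thm:structure}
Let $t\geq2$, and let $\cC$ be a code of length $n$ over $\F_q$ with $\delta(\cC)=\delta_t$ and $\df(\cC)>t$. Then each set in the list $B_1,\dots,B_n$ occurs exactly $n/\theta_{t+1}$ times. If $t=2$, the distinct sets $B_i$ are the lines of a projective plane of order $q^2$ on $\cP(\cC)$. If $t\geq3$, they are the hyperplanes of a copy of $\PG(t,q^2)$ on $\cP(\cC)$.
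\end{theorem}

\begin{proof}
Put $v=\theta_{t+1}$ and $\eta=\theta_t/v$, so that \eqref{eq:eta} holds. For $0\leq j\leq t$ and any set $T$ of at most $j$ coordinates, we have
\begin{equation}\label{eq:intersections}
\Big|\bigcap_{i\in T}B_i\Big|\geq\theta_{t+1-j}.
\end{equation}
Otherwise, by Lemma \ref{lem:shorten}, at most $t-j$ further coordinates would make the intersection empty, and the defect would be at most $t$.

The case $j=0$ and Proposition \ref{prop:count} give $|\cP(\cC)|=v$. The case $j=1$ gives $|B_i|\geq\theta_t=\eta v$ for all $i$. Comparing with \eqref{eq:average} for $Y=\cP(\cC)$, we find that
\begin{equation}\label{eq:first}
|B_i|=\theta_t\ \text{ for all }i,\qquad z(c)=\theta_t/v\ \text{ for all }c\in\cP(\cC).
\end{equation}
For distinct $c,c'\in\cP(\cC)$, Lemma \ref{lem:zeros}(ii) now gives $q^2z(c,c')\leq(q^2+1)\eta-1=q^2\theta_{t-1}/v$. On the other hand, by \eqref{eq:first},
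$$\sum_{c'\neq c}z(c,c')=z(c)(\theta_t-1)=(v-1)\,\theta_{t-1}/v.$$
Therefore
\begin{equation}\label{eq:second}
z(c,c')=\theta_{t-1}/v\qquad\text{for all distinct }c,c'\in\cP(\cC).
\end{equation}

Let $1\leq r\leq t$, and let $Y\subseteq\cP(\cC)$ be a set of size $\theta_r$ that meets every $B_i$ in at least $\theta_{r-1}$ elements. Let $X=|Y\cap B_i|$, where $i$ is a uniformly random coordinate. For comparison, fix a subspace of $\PG(t,q^2)$ with $\theta_r$ points, and let $X'$ be the number of its points on a uniformly random hyperplane. Then $X'=\theta_r$ with probability $\theta_{t+1-r}/v$, and $X'=\theta_{r-1}$ otherwise.

By \eqref{eq:first} and \eqref{eq:second}, the variables $X$ and $X'$ have the same first and second moments. The nonnegative variable $(X-\theta_{r-1})(\theta_r-X)$ thus has mean zero. It follows that $X$ takes only the values $\theta_{r-1}$ and $\theta_r$. Since the means agree, $X$ has the same distribution as $X'$.

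By \eqref{eq:intersections} with $j=2$, this applies to $r=t$ when $Y$ is one of the sets $B_i$. So each such set occurs $n/v$ times, and two distinct ones share $\theta_{t-1}$ elements. By \eqref{eq:second}, the $v$ distinct sets are the blocks of a symmetric $2$-$(v,\theta_t,\theta_{t-1})$ design. For $t=2$, this is a projective plane of order $q^2$.

Let $t\geq3$. By \eqref{eq:intersections} with $j=3$, we may also take $r=t-1$ and let $Y$ be the intersection of two distinct blocks. Such an intersection is then contained in exactly $\theta_2$ blocks. In other words, every line of the dual design has
$$\theta_2=q^2+1=\frac{v-\theta_{t-1}}{\theta_t-\theta_{t-1}}$$
points. By Theorem \ref{thm:DW}, the dual design is that of a projective space. The size of its lines and its number of points identify it as $\PG(t,q^2)$, whose design of points and hyperplanes is self-dual.
\end{proof}

\subsection{At and below the critical distance}

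\begin{proposition}\label{prop:log}
For every $n\geq1$,
$$\Big\lfloor\frac14\log_qn\Big\rfloor\leq\tau_q(n,\delta_\infty)\leq\frac12\log_q(2n)+1.$$
\end{proposition}

\begin{proof}
The lower bound comes from $\cH_m$, whose length is at most $q^{4m}$. For the upper bound, take $\eta=q^{-2}$ in Section 3. By Proposition \ref{prop:count} and $j$ applications of \eqref{eq:average}, some intersection of at most $j$ sets $B_i$ has at most $2nq^{-2j}$ elements. It is empty once $j>\frac12\log_q(2n)$.
\end{proof}

\begin{proposition}\label{prop:sqrt}
If $0<\delta<\delta_\infty$, then
$$\tau_q(n,\delta)\geq\Big\lfloor(\delta_\infty-\delta)\sqrt{\frac{2n}{3\ln q}}\Big\rfloor.$$
\end{proposition}

\begin{proof}
Let $m$ be the right-hand side, which we may assume positive. Restrict $\cH_m$ to $n$ coordinates chosen uniformly and independently, with repetition. By Hoeffding's inequality, the restriction of a given nonzero codeword has relative weight below $\delta$ with probability at most $e^{-2(\delta_\infty-\delta)^2n}\leq q^{-3m^2}$.

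There are $q^{3m^2}-1$ nonzero codewords. So, for some choice of coordinates, the restriction is injective and its image has relative distance at least $\delta$. Restriction preserves inclusions of supports. Hence the preimage of a minimal subcode is minimal, and the image has defect at least $m$.
\end{proof}

\begin{proposition}\label{prop:linear}
If $0<\delta<\frac{q-1}{q+1}$, then $\tau_q(n,\delta)=\Theta(n)$.
\end{proposition}

\begin{proof}
Only the lower bound needs a proof. Write $\delta=\frac{q-1}{q+1}-4\gamma$. Fix integers $r\geq1$ and $s\geq2$ with
$$\frac1{qr}<1-H_q\Big(1-\frac1q-\gamma\Big)\qquad\text{and}\qquad\frac1{\log_2q^s}<\gamma.$$
Let $L$ be large and $N=(q+1)rL$. By the Gilbert--Varshamov bound and \eqref{eq:entropy}, there exist:
\begin{itemize}
\item a linear map $f:\F_q^L\to\F_q^{qrL}$ with $\omega(f(x))\geq1-1/q-\gamma$ for all $x\neq0$;
\item an $\F_{q^s}$-linear code $\cB$ of length $N$, rate at least $\frac1{q+1}+3\gamma$ and relative distance at least $\frac q{q+1}-4\gamma$.
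\end{itemize}
For $x\in\F_q^L$, let $a(x)\in\F_q^N$ consist of $r$ copies of $x$ followed by $f(x)$, and let $\cA$ be the code of these words. For $x\neq0$,
\begin{equation}\label{eq:ax}
\omega(a(x))\geq\frac{\omega(x)}{q+1}+\frac{q-1}{q+1}-\gamma.
\end{equation}
Identify $\F_{q^s}$ with $\F_q^s$. By Lemma \ref{lem:concat}, the code $[\cA,\cB]$ has relative distance at least $\delta$.

Let $\cD$ be a subcode of codimension at most $\gamma L$. The vectors $x$ with $[a(x),0]\in\cD$ form a space of dimension at least $(1-\gamma)L$. Choose one that is nonzero at every coordinate of an information set, so that $\omega(x)\geq1-\gamma$. By \eqref{eq:ax}, the word $a(x)$ has at most $(\frac1{q+1}+2\gamma)N$ zeros.

The words $b\in\cB$ that vanish at these zeros form a space of dimension at least $\gamma N>\gamma L$. Some nonzero such $b$ therefore satisfies $[0,b]\in\cD$, and $\cD$ is not minimal by Lemma \ref{lem:concat}. For every large $L$, we have found a code of length $q^s(q+1)rL$ and defect greater than $\gamma L$.
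\end{proof}

Since $\delta_t$ tends to $\delta_\infty$, Theorem A(i) and these three propositions prove Theorem B. They leave the following open.

\begin{question}
Is $\tau_q(n,\delta)$ linear in $n$ when $\frac{q-1}{q+1}\leq\delta<\delta_\infty$?
\end{question}

\section{The asymptotic parameters of minimal codes}

Put $R_q=1-H_q(\delta_\infty)$; for instance, $R_2\approx0.0456$. We treat the two sides of $\delta_\infty$ separately.

\begin{proposition}\label{prop:right}
If $\delta>\delta_\infty$ and $(\delta,R)\in U_q$, then $(\delta,R)\in U_q^{\min}$.
\end{proposition}

\begin{proof}
Take a sequence of codes whose parameters tend to $(\delta,R)$. By Proposition \ref{prop:count}, there is a constant $M$ such that $|\cP(\cC)|\leq M$ for all but finitely many codes $\cC$ of the sequence. Let $w\in\cC$ have minimum weight, so that $w$ is minimal. For each $c\in\cP(\cC)$, choose a linear form that vanishes at $w$ but not at $c$. The common kernel of these forms is a minimal subcode of codimension at most $M$. It contains $w$, so it has the same minimum distance as $\cC$.
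\end{proof}

Below $\delta_\infty$, we prescribe one codeword of minimum weight and choose the others at random. When its weight is very small, we place on its support the union of the coordinate axes, which is the standard smallest affine blocking set (see \cite{Bishnoi}).

\begin{proposition}\label{prop:left}
If $0<R\leq R_q$ and $(q-1)R\leq\delta\leq\delta_\infty$, then $(\delta,R)\in U_q^{\min}$.
\end{proposition}

\begin{proof}
The set $U_q^{\min}$ is closed, so we may assume that $R<R_q$ and $(q-1)R<\delta<\delta_\infty$. Let $p=1-1/q$. From $\ln x\leq x-1$, we get
\begin{equation}\label{eq:Rq}
R_q\ln q=\delta_\infty\ln\frac{\delta_\infty}{p}+(1-\delta_\infty)\ln\frac{1-\delta_\infty}{1-p}\leq\frac{(p-\delta_\infty)^2}{p(1-p)}=\frac{q-1}{q^4}.
\end{equation}
In particular, $(q-1)R\leq\frac1{16\ln2}<\frac1{10}$ and $R<\frac1q<1-\delta$.

Let $n$ be large, $k=\lfloor Rn\rfloor$ and $d=\lfloor\delta n\rfloor$. Let $w$ consist of $d$ ones followed by $n-d$ zeros. We consider the code $\cC$ spanned by $w$ and the rows of a $(k-1)\times n$ matrix $G$, chosen as follows.
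\begin{itemize}
\item \emph{Case 1: $\delta>qR\ln q$.} All columns of $G$ are uniform and independent.
\item \emph{Case 2: $\delta\leq qR\ln q$.} The first $(q-1)(k-1)+1\leq d$ columns are the vectors of $\F_q^{k-1}$ with at most one nonzero entry. The other columns are uniform and independent.
\end{itemize}
In both cases, the number $n'$ of random columns is at least $9n/10$. We show that each of the following three events has probability tending to $0$.

\smallskip

(a) \emph{Some word $\lambda w+xG$ with $x\neq0$ has weight less than $d$.} Such a word is uniformly distributed on the $n'$ random coordinates. Provided that $d/n'\leq p$, the probability of the event is at most $q^{k-n'(1-H_q(d/n'))}$.

In Case 1, we have $n'=n$ and $R<R_q<1-H_q(\delta)$, so this bound tends to $0$. In Case 2, \eqref{eq:Rq} gives $\delta\leq(q-1)/q^3\leq1/8$, so $d/n'\leq1/7$. By \eqref{eq:entropy}, $H_q(d/n')\leq1/7+H_2(1/7)<3/4$. The exponent is then at most $n/10-9n/40=-n/8$.

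\smallskip

(b) \emph{There are words $c=\lambda w+xG$ and $c'=\lambda'w+x'G$, with $x,x'$ linearly independent, such that $\sigma(c')\subseteq\sigma(c)$.} On the random coordinates, $c$ and $c'$ are uniform and independent. At each of these coordinates, we have $c_i=0$ and $c'_i\neq0$ with probability $(q-1)/q^2$. By \eqref{eq:Rq}, the probability of the event is at most
$$q^{2k}\Big(1-\frac{q-1}{q^2}\Big)^{n'}\leq\exp\Big(n\,\frac{q-1}{q^2}\Big(\frac2{q^2}-\frac9{10}\Big)\Big),$$
which tends to $0$.

\smallskip

(c) \emph{For some $x\neq0$, the word $xG$ vanishes outside $\sigma(w)$, or omits a value of $\F_q$ on $\sigma(w)$.} The first alternative has probability at most $q^{k-(n-d)}$, which tends to $0$ because $R<1-\delta$. In Case 1, the second has probability at most $q^{k+1}e^{-d/q}$, which tends to $0$ because $\delta>qR\ln q$. In Case 2, the second cannot occur: if $x_j\neq0$, the prescribed columns already produce $\mu x_j$ for all $\mu\in\F_q$.

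\smallskip

Choose $G$ for which none of these events occurs. By (a), $\cC$ is an $[n,k,d]_q$-code. By (b), its subcodes of dimension $2$ not containing $w$ are minimal. Every other subcode of dimension $2$ has a basis $w,xG$, and by (c) the columns of this basis cover $\PG(1,q)$. Hence $\cC$ is minimal.
\end{proof}

\begin{proof}[Proof of Theorem C]
A point of $U_q^{\min}$ lies in $U_q$, and satisfies $\delta\geq(q-1)R$ by Theorem \ref{thm:distance}. The converse follows from Proposition \ref{prop:right} if $\delta>\delta_\infty$, and from Proposition \ref{prop:left} otherwise.
\end{proof}

\end{document}
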